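# On the Exact Complexity of Minimizing $f(x)+g(Mx)$ for Every Set of Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation conditions make it possible to analyze a given method on $\min_x f(x)+g(Mx)$ when the singular values of $M$ lie in a set $S$. We determine the best that any method can do with this information. Let $S\subset(0,\infty)$ be compact, let $M$ be tall, and let $f$ and $g$ be smooth and convex, one of them strongly. We prove that the minimax error after $N$ passes over $M$ lies between $\rho^N$ and $C(N+1)^2\rho^N$, where $\rho$ is given by a convex moment problem on $S$. The lower bound holds for all randomized methods. For $\min_x g(Mx)$ we then find a threshold that least squares does not have. Narrow gaps in $S$ leave the optimal rate exactly unchanged, so finitely many singular values can be as hard as a whole interval. A gap strictly improves the rate whenever its arcsine length exceeds that of $(0,\min S)$.

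## 1 Introduction

Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth $\mu$-strongly convex functions. Let $\mathcal L^{\rm tall}_S$ be the class of matrices with at least as many rows as columns and all singular values in $S$. We study
$$\min_x F(x)=f(x)+g(Mx),\qquad f\in\mathcal F_{\mu_f,L_f},\quad g\in\mathcal F_{\mu_g,L_g},\quad M\in\mathcal L^{\rm tall}_S. \tag{1}$$
Throughout, $S\subset(0,\infty)$ is compact and nonempty, $0\le\mu_f\le L_f<\infty$, $0\le\mu_g<L_g<\infty$ and $\mu_f+\mu_g>0$. The minimizer is denoted by $x^*$. The choice $L_f=0$ covers $\min_x g(Mx)$.

Building on [2], Bousselmi, Deng, Lu, Glineur and Hendrickx [1] showed that membership of the singular values in a set is the only information on $M$ that convex constraints on Gram matrices can express. They also gave interpolation conditions for unions of intervals, so that the worst case of a given method can be computed. We optimize over the method as well.

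**Definition 1.1 (Minimax error).** A method with $N$ passes and width $w$ is given $f$, $g$ and a point $x_0$. In each pass it submits at most $w$ pairs $(x,y)$ and receives the pairs $(M^Ty,Mx)$. All other computations are free and may be randomized. The width is finite and does not depend on the dimension. We denote by $\varepsilon_N$ the infimum of the numbers $\varepsilon$ for which some method with $N$ passes returns $\hat x$ with
$$\mathbb E\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$$
on every instance of (1) and for every $x_0$.

One gradient of $F$ costs two passes. Counting passes is customary in lower bounds for these problems; see [7] and [9, Definition 3].

**Optimal rates and spectral information.** For least squares ($f=0$ and $\mu_g=L_g$), the optimal rate is given by the Green function of the complement of $\{s^2:s\in S\}$ [3,4]. Every gap in an interval then helps (see also [5]), and a finite $S$ gives finite termination. Gaps also help for sums of non-interacting functions with well-separated scales [6].

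For general functions, the results of [7,8,9] are optimal up to a constant factor in the exponent, and they use only the extreme singular values. Exact rates are known when the smooth part of the objective is a black box [10,11,12], a model in which $M$ is not visible. To our knowledge, the following two questions have not been answered.

1. What is the optimal linear rate for (1), for an arbitrary set $S$?
2. When is a union of intervals easier than its convex hull?

**Contributions and outline of the paper.** Section 2 states the answer to the first question (Theorem 2.3). The rate is determined by a convex feasibility problem on $S$. Section 3 turns any feasible point into a method, and Section 4 turns any proof of infeasibility into hard instances. Duality makes the two bounds meet.

Section 5 treats the second question for $\min_x g(Mx)$. Narrow gaps have no effect on the optimal rate, and for $L_g\ge2\mu_g$ we locate the critical gap length up to an absolute constant (Theorem 5.2). We also solve the case of two singular values in closed form (Theorem 5.6).

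**Notations and conventions.** We write $\mu_M=\min S$, $L_M=\max S$, $d_f=L_f-\mu_f$, $d_g=L_g-\mu_g$, and
$$\varrho(K)=\frac{\sqrt K-1}{\sqrt K+1},\qquad D=\mu_fI+\mu_gM^TM,\qquad Rx=\big(\sqrt{d_f}\,x,\sqrt{d_g}\,Mx\big).$$
The Chebyshev polynomials are denoted by $T_k$.

## 2 Filters and certificates associated with a set of singular values

In this section, we introduce the convex problem and its dual, and we state the main result.

### 2.1 Symbols, filters and certificates

The singular value decomposition splits the space of pairs $(x,y)$ into planes, one for each pair of singular vectors, and lines spanning $\ker M^T$. A *symbol* $X$ consists of a $2\times2$ matrix $X(s)$ for each $s\in S$ and a scalar $X(0)$. It acts as $X(s)$ on the planes with singular value $s$, and as $X(0)$ on the lines.

The projections $E_1(x,y)=(x,0)$ and $E_2(x,y)=(0,y)$ are symbols. So is $Q(x,y)=(M^Ty,Mx)$, with $Q(s)=\begin{pmatrix}0&s\\s&0\end{pmatrix}$ and $Q(0)=0$. The symbols in
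$$\mathcal A_k=\{E_1p_1(Q)+E_2p_2(Q):\ p_1,p_2\text{ polynomials of degree}\le k\}$$
can be applied with $k$ passes. Since $QE_1=E_2Q$, the space $\mathcal A_k$ is closed under transposition, and $\mathcal A_j\mathcal A_k\subseteq\mathcal A_{j+k}$.

The function classes enter only through the symbol $\Omega=I+RD^{-1}R^T$, that is,
$$\Omega(s)=I+\frac1{\mu_f+\mu_gs^2}\begin{pmatrix}d_f&s\sqrt{d_fd_g}\\ s\sqrt{d_fd_g}&s^2d_g\end{pmatrix},\qquad\Omega(0)=1 .$$

**Definition 2.1 (Filters and certificates).** Let $0<A\le B$. All matrices indexed by $s\in S\cup\{0\}$ have the size of $\Omega(s)$.

- A *filter* on $[A,B]$ is a family of positive semidefinite matrix measures $\nu_s$ on $[A,B]$, with total mass $\Omega(s)$, such that $s\mapsto\int t^{k+1}d\nu_s(t)$ belongs to $\mathcal A_k$ for every $k\ge0$.
- A *certificate* on $[A,B]$ is a family of symmetric matrix polynomials $P_s(t)$, finitely many of them nonzero, with three properties. First, $P_s(t)\succeq0$ on $[A,B]$. Second, the polynomial
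$$\mathcal BX(t)=\sum_s\operatorname{tr}\big(X(s)P_s(t)\big)$$
has degree at most $k$ whenever $X\in\mathcal A_k$. Third, $\mathcal B\Omega(0)<0$.

Both notions are invariant under dilations of $t$, so only $B/A$ matters.

**Lemma 2.2 (Alternative).** *Every interval $[A,B]$ carries a filter or a certificate, but not both.*

*Proof.* Write $P_s(t)=\sum_kP_{s,k}t^k$. The degree condition says that $s\mapsto P_{s,k}$ is orthogonal to $\mathcal A_{k-1}$ for all $k\ge1$. If a filter also exists, then
$$0\le\sum_s\int\operatorname{tr}(P_s\,d\nu_s)=\mathcal B\Omega(0),\tag{2}$$
which is a contradiction.

Now suppose that there is no filter. Consider all families of positive semidefinite measures on $[A,B]$ with $\operatorname{tr}\nu_s([A,B])=\operatorname{tr}\Omega(s)$. Their moment arrays $(\int t^kd\nu_s)_{k\ge0,\,s}$ form a convex set, which is compact in the product topology. It is disjoint from the closed affine space $\{\Omega\}\times\prod_{k\ge1}\mathcal A_{k-1}$.

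By the Hahn–Banach theorem, a continuous linear functional separates the two strictly. It involves finitely many coordinates and is constant on the affine space. It therefore defines polynomials $P_s$, which we may symmetrize, that satisfy the degree condition and
$$\sum_s\int\operatorname{tr}(P_s\,d\nu_s)>\mathcal B\Omega(0)$$
for all the families considered. Let $\gamma_s$ be the smallest eigenvalue of $P_s(t)$ over $t\in[A,B]$. The minimum of the left side is $\sum_s\gamma_s\operatorname{tr}\Omega(s)$. Hence the polynomials $P_s-\gamma_sI$ form a certificate. ∎

### 2.2 Main result

Let $K_*$ be the infimum of the numbers $K$ such that $[1,K]$ carries a filter. The sets of filters on these intervals are nested and compact, so a finite infimum is attained. Moreover $K_*>1$, because $\Omega_{22}(s)>\Omega(0)$ implies $\Omega\notin\mathcal A_0$.

**Theorem 2.3 (Exact rate).** *The number $K_*$ is finite. With $\rho=\varrho(K_*)$,*
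$$\rho^N\le\varepsilon_N\le C(N+1)^2\rho^N\qquad\text{for all }N\ge1,$$
*where $C$ depends only on $S,\mu_f,L_f,\mu_g,L_g$. The upper bound is achieved by a deterministic method of width at most $N$.*

If $S$ is finite, $\mathcal A_k$ contains all symbols once $k\ge2|S|$. The existence of a filter is then a truncated moment problem on an interval, hence a semidefinite program. Since certificates are finitely supported, the value of $K_*$ for any $S$ is the supremum of its values for the finite subsets of $S$.

## 3 An optimal method built from a filter

In this section, we prove the upper bound. The analysis is a passivity argument in the spirit of [14].

**Proposition 3.1.** *If $[1,K]$ carries a filter, then $\varepsilon_N\le C(N+1)^2\varrho(K)^N$.*

*Proof.* Put $\rho=\varrho(K)$. Constants $C$ may change from line to line, but they do not depend on the instance or on the iteration.

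*(Coefficients.)* Dilate the filter to $[A,B]=[K^{-1/2},K^{1/2}]$, and let $\tau(t)=(A+B-2t)/(B-A)$. Since $\tau(0)=(\rho+\rho^{-1})/2$, the generating function of the $T_k$ gives
$$1+2\sum_{k\ge1}\rho^kT_k(\tau(t))=\frac1t\qquad(t\in[A,B]).$$
Hence the symbols $H_k(s)=\int T_k(\tau(t))\,t\,d\nu_s(t)\in\mathcal A_k$ satisfy
$$\Omega=H_0+2\sum_{k\ge1}\rho^kH_k,\qquad -H_0\preceq H_k\preceq H_0.\tag{3}$$
Here $H_0=\alpha_1E_1+\alpha_2E_2$, with constants $\alpha_i\ge A>0$. The block Toeplitz matrix $(H_{|i-j|})_{i,j\ge0}$ is positive semidefinite, because $T_{|i-j|}(\cos\phi)=\cos i\phi\cos j\phi+\sin i\phi\sin j\phi$.

Let $h_k$ be an even polynomial of degree at most $k$ that gives the $(2,2)$ entry of $H_k$ on $S$ and has $h_k(0)=H_k(0)$. Put
$$\delta_k(s)=\frac{2\rho^k\,(h_k(s)-h_k(0))}{d_gs^2}.$$
This is an even polynomial of degree at most $k-2$, and we let it act as a polynomial in $M^TM$. Applying (3) to $\Omega_{22}(s)-\Omega(0)$ gives
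$$D^{-1}=\sum_{k\ge0}\delta_k,\qquad\|\delta_k\|\le C\rho^k.\tag{4}$$

*(Optimality conditions.)* Two passes give $Mx_0$ and $c=\nabla F(x_0)$. After translating $f$ and $g$, we may assume that $x_0=0$. Write
$$f(x)=f(0)+\langle\nabla f(0),x\rangle+\tfrac{\mu_f}2\|x\|^2+\varphi_1(\sqrt{d_f}\,x),$$
with $\varphi_1=0$ if $d_f=0$, and define $\varphi_2$ from $g$ in the same way. The function $\varphi(z)=\varphi_1(z^{(1)})+\varphi_2(z^{(2)})$ belongs to $\mathcal F_{0,1}$ and has $\nabla\varphi(0)=0$. Up to a constant,
$$F(x)=\langle c,x\rangle+\tfrac12\langle x,Dx\rangle+\varphi(Rx).$$

To a point $z$ we associate $u=\nabla\varphi(z)$ and $v=z-u$. Let $(u^*,v^*)$ be associated with $Rx^*$. Cocoercivity and $\nabla F(x^*)=0$ give
$$\langle u-u^*,v-v^*\rangle\ge0,\qquad x^*=-D^{-1}(c+R^Tu^*),\qquad v^*+\Omega u^*=-RD^{-1}c.\tag{5}$$
Smoothness gives $\|c\|+\|u^*\|\le C\|x^*\|$.

*(Method.)* For $n=0,1,\dots$, find the point $z_n$ whose associated pair satisfies the first equation below, and define $x_n$ by the second:
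$$v_n+H_0u_n=-2\sum_{k=1}^n\rho^kH_ku_{n-k}-R\sum_{k=0}^n\delta_kc,\qquad x_n=-\sum_{k=0}^n\delta_k(c+R^Tu_{n-k}).\tag{6}$$
The expression $v_n+H_0u_n$ is the gradient at $z_n$ of the strongly convex function $\frac12\|z\|^2+\sum_i(\alpha_i-1)\varphi_i(z^{(i)})$. So $z_n$ is uniquely determined by the right side, and finding it needs no further access to $M$.

In each pass, we advance every sequence $(Q^jc)_j$ and $(Q^ju_i)_j$ already started by one step. By induction, $u_n$ and $x_n$ are available after $n+2$ passes of width at most $n+1$.

*(Convergence.)* Let $a_n=\rho^{-n}(u_n-u^*)$ and $b_n=\rho^{-n}(v_n-v^*)$. Subtracting (5) from (6) gives
$$b_n+H_0a_n+2\sum_{k=1}^nH_ka_{n-k}=e_n,\qquad e_n=\rho^{-n}\sum_{k>n}\big(2\rho^kH_ku^*+R\delta_kc\big).$$
By (3) and (4), $\|e_n\|\le C\|x^*\|$.

Let $\mathcal E_n=\sum_{i,j\le n}\langle a_i,H_{|i-j|}a_j\rangle\ge0$ and $\mathcal E_{-1}=0$. Since $\langle a_n,b_n\rangle\ge0$,
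$$\mathcal E_n-\mathcal E_{n-1}=\langle a_n,e_n-b_n\rangle\le C\|a_n\|\,\|x^*\|.$$
The triangle inequality for the Toeplitz seminorm gives $\sqrt A\,\|a_n\|\le\sqrt{\mathcal E_n}+\sqrt{\mathcal E_{n-1}}$. Therefore $\sqrt{\mathcal E_n}\le\sqrt{\mathcal E_{n-1}}+C\|x^*\|$, and so $\|a_n\|\le C(n+1)\|x^*\|$.

Finally,
$$x_n-x^*=-\sum_{k\le n}\rho^{n-k}\delta_kR^Ta_{n-k}+\sum_{k>n}\delta_k(c+R^Tu^*)$$
has norm at most $C(n+1)^2\rho^n\|x^*\|$. The method returns $x_{\max(N-2,0)}$. ∎

## 4 Worst-case instances built from a certificate

In this section, we prove the lower bound. Fix a certificate on $[A,B]$ with $A<B$, whose polynomials have degree at most $d$. Fix $N$, put $n=N+1+d$, and let $\mathcal T$ be the set of the $n+1$ Chebyshev extreme points of $[A,B]$.

### 4.1 A quadratic instance

Let $\mathcal H$ be the space of families of square matrices indexed by $t\in\mathcal T$ and by the $s$ with $P_s\ne0$, each matrix having the size of $\Omega(s)$. We use the Frobenius inner product, and symbols act by left multiplication. Then $Q$ restricts to an injective map $M:E_1\mathcal H\to E_2\mathcal H$ with singular values in $S$. This is the operator of the instance.

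Let $\xi_t\in\mathcal H$ have the entries $P_s(t)^{1/2}$ at index $t$, and zero entries elsewhere. Then
$$\langle\xi_t,X\xi_t\rangle=\mathcal BX(t).$$
The polynomials $c_i=\mathcal BE_i$ are nonnegative constants. If $c_i=0$, then $E_iP_s\equiv0$ for all $s$, and we omit the index $i$ from the coordinates below. The vectors $e_{i,t}=c_i^{-1/2}E_i\xi_t$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their span, which commutes with $E_1$ and $E_2$. Put
$$V_k=\operatorname{span}\Big\{\sum_{t\in\mathcal T}t^jX\xi_t:\ 0\le j\le k,\ X\in\mathcal A_{k-j}\Big\}.$$

The coordinate of such a generator along $e_{i,t}$ is $c_i^{-1/2}t^j\mathcal B(E_iX)(t)$. This is a polynomial in $t$ of degree at most $k$. Consequently,
$$\Pi V_k\subseteq V_k,\qquad E_iV_k\subseteq V_k,\qquad QV_k\subseteq V_{k+1}.\tag{7}$$

Consider the symmetric matrix polynomial $W$ with entries $W_{ij}=(c_ic_j)^{-1/2}\mathcal B(E_i\Omega E_j)$. Since $\Omega\succeq I$, we have $W\succeq I$ on $[A,B]$. On the other hand,
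$$\sum_{i,j}\sqrt{c_ic_j}\,W_{ij}(0)=\mathcal B\Omega(0)<0.$$
So $W(t_0)\beta=0$ for some $t_0\in(0,A)$ and some unit vector $\beta$. Put $b=\sum_{i,t}\beta_ie_{i,t}\in V_0$ and
$$f(x)=\tfrac{\mu_f}2\|x\|^2+\tfrac12\big\|\sqrt{d_f}\,\Pi x-E_1b\big\|^2,\qquad g(y)=\tfrac{\mu_g}2\|y\|^2+\tfrac12\big\|\sqrt{d_g}\,\Pi y-E_2b\big\|^2 .$$
This is an instance of (1), and $f$ is constant when $L_f=0$.

**Lemma 4.1.** *There are constants $c,C>0$, independent of $N$, such that $\|x^*\|\le C\sqrt{n+1}$ and $\operatorname{dist}(x^*,V_N)\ge c\,\varrho(B/A)^n$.*

*Proof.* We have $F(x)=\frac12\langle x,Dx\rangle+\frac12\|u(x)\|^2$, where $u(x)=\Pi Rx-b$. The first claim follows from $F(x^*)\le F(0)=(n+1)/2$.

Optimality gives $x^*=-D^{-1}R^Tu(x^*)$, and hence $\Pi\Omega u(x^*)=-b$. Let $x\in E_1V_N$. Then $u(x)\in V_{N+1}$, so its coordinates form a vector polynomial $p(t)$ of degree at most $N+1$. The vector
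$$\Pi\Omega\Pi R(x-x^*)=\Pi\Omega u(x)+b$$
has coordinates $W(t)p(t)+\beta$.

The scalar polynomial $\beta^T(Wp+\beta)$ has degree at most $n$ and equals $1$ at $t_0\in(0,A)$. By the extremal property of Chebyshev polynomials, its largest modulus on $\mathcal T$ is at least
$$1\big/T_n\big(\tfrac{B+A}{B-A}\big)\ge\varrho(B/A)^n.$$
Thus $\|\Omega\|\,\|R\|\,\|x-x^*\|\ge\varrho(B/A)^n$. By (7), the point of $V_N$ closest to $x^*$ lies in $E_1V_N$, which proves the second claim. ∎

### 4.2 Arbitrary methods

We now hide the instance by a random rotation. This idea is standard for linear systems; see [3] for deterministic methods and [15,16] for randomized ones. Here the rotation must also preserve $f$ and $g$.

**Lemma 4.2.** *For every method with $N$ passes started at $0$, there is an instance of (1), with a solution of norm $\|x^*\|$, on which the expected error is at least $\frac12\operatorname{dist}(x^*,V_N)$.*

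*Proof.* Let $w$ be the width, let $m=(Nw+1)\dim\mathcal H$, and fix a unit vector $e\in\mathbb R^{2m}$. We work in $\mathcal H\otimes\mathbb R^{2m}$, with all operators tensored with the identity and with $b$ replaced by $b\otimes e$. This space is the orthogonal sum of the four ranges of $E_i\Pi$ and $E_i(I-\Pi)$. By the *components* of a vector we mean its four projections.

Let $U$ be Haar distributed among the orthogonal maps that preserve the four ranges and fix $b\otimes e$. The functions $f$ and $g$ are invariant under $U$. The operator $U^TQU$ defines an instance of (1) with solution $U^T(x^*\otimes e)$.

We reveal $U$ on a growing subspace $Z$, initially spanned by the components of $b\otimes e$. Each pass consists of two steps.

1. We add to $Z$ the components of the submitted vectors $z$, and reveal their images.
2. We add to $UZ$ the components of the vectors $QUz$, and reveal their preimages.

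These steps determine the answers $U^TQUz$. We also apply step 1 to the output $\hat x$.

Given all that has been revealed, $U$ is uniform among the consistent maps. So when step 1 adds a unit vector orthogonal to $Z$, its image is a uniform unit vector orthogonal to $UZ$ in the relevant range. We can generate this image by projecting and normalizing one component of a fresh standard Gaussian element of $\mathcal H\otimes\mathbb R^{2m}$. One Gaussian element suffices for each vector treated in step 1.

View these $Nw+1$ Gaussian elements as matrices, and let $Y\subset\mathbb R^{2m}$ be the span of their rows. It is a uniformly random subspace of dimension $m$. By (7) and induction, after $k$ passes
$$UZ\subseteq V_k\otimes e+\mathcal H\otimes Y.$$
In particular $U\hat x\in V_N\otimes e+\mathcal H\otimes Y$. Projecting onto $\mathcal H\otimes Y^\perp$ gives
$$\|U\hat x-x^*\otimes e\|\ge\operatorname{dist}(x^*,V_N)\operatorname{dist}(e,Y).$$
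Since $\mathbb E\operatorname{dist}(e,Y)\ge\mathbb E\operatorname{dist}(e,Y)^2=1/2$, some value of $U$ gives the required instance. ∎

*Proof of Theorem 2.3.* Let $1<K<K_*$. By Lemma 2.2, the interval $[1,K]$ carries a certificate. Lemmas 4.1 and 4.2 then give $\varepsilon_N\ge c'\varrho(K)^N/\sqrt{N+1}$, with $c'>0$ independent of $N$.

Restarting a method shows that $\varepsilon_{kN}\le\varepsilon_N^k$. Taking $k$-th roots and letting $k\to\infty$, we obtain $\varepsilon_N\ge\varrho(K)^N$. A gradient step is a strict contraction, so $\varepsilon_2<1$, and therefore $K_*<\infty$. Letting $K\uparrow K_*$ proves the lower bound. The upper bound is Proposition 3.1 with $K=K_*$. ∎

## 5 Application to $\min_x g(Mx)$ and unions of intervals

In this section, we take $L_f=0$ and normalize $L_M=1$. We write
$$\kappa=L_g/\mu_g>1,\qquad\theta=1-1/\kappa,\qquad a=\mu_M^2,\qquad\Lambda=\{s^2:s\in S\}.$$
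The usual bound on the condition number of $F$ is $\kappa/a$.

### 5.1 The effective condition number

A *scalar filter* on $[A,B]\subset(0,\infty)$ is a family of positive measures $\nu_\lambda$ on $[A,B]$, indexed by $\lambda\in\Lambda\cup\{0\}$, such that:

- $\nu_0$ has mass $1$, and $\nu_\lambda$ has mass $\kappa$ for $\lambda\in\Lambda$;
- for every $k\ge0$, the moment $\int t^{k+1}d\nu_\lambda$ is a polynomial of degree at most $k$ in $\lambda$.

Let $K_S$ be the smallest ratio $B/A$ for which a scalar filter exists.

**Corollary 5.1.** *The optimal contraction factor for two passes is $\rho^2=\varrho(K_S)$.*

*Proof.* Here $\Omega(s)=\operatorname{diag}(1,\kappa)$. Only the $(2,2)$ entries of a filter matter, since they can be completed by a fixed Dirac mass and zero off-diagonal entries. The requirement on them is that $\int t^{k+1}d\nu_s$ be an even polynomial of degree at most $k$ in $s$.

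The map $t'=t(A+B-t)$ sends $[A,B]$ onto $[AB,(A+B)^2/4]$. Since $t'^{\,k+1}$ is a combination of $t,\dots,t^{2k+2}$, it pushes a filter forward to a scalar filter.

Conversely, take a scalar filter and split the mass at $t'$ between its preimages $t_\pm$, with weights $t_\mp/(A+B)$. The mean of $t^{k+1}$ is then $t'(t_+^k+t_-^k)/(A+B)$. As $t_+^k+t_-^k$ is a polynomial of degree at most $k/2$ in $t'$, we obtain a filter.

Hence $K_S=(K_*+1)^2/(4K_*)$, which means that $\varrho(K_S)=\varrho(K_*)^2$. ∎

### 5.2 The value of a spectral gap

From now on, $a<1$. A *gap* of $S$ is a component $(s_1,s_2)$ of $[\mu_M,1]\setminus S$, and its *arcsine length* is $\arcsin s_2-\arcsin s_1$. Let $\gamma(S)$ be the largest arcsine length of a gap, with $\gamma(S)=0$ for an interval. Let $\vartheta_0=\arcsin\mu_M$.

**Theorem 5.2 (Gap threshold).** *We always have $K_S\le\kappa/a$. There is an absolute constant $c>0$ such that:*

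1. *if $\gamma(S)\le c\,\theta^2\vartheta_0$, then $K_S=\kappa/a$;*
2. *if $\gamma(S)>\vartheta_0$, then $K_S<\kappa/a$.*

In particular, for $\kappa\ge2$, a suitable set of $O(L_M/\mu_M)$ singular values is exactly as hard as the whole interval. We first construct scalar filters.

**Lemma 5.3.** *Let $0<A<t_0<B$ and $b\in\mathbb R$. Let $q$ be a polynomial of degree at most two that is nonnegative on $\Lambda\cup\{0\}$. Put*
$$p(\lambda)=b\lambda+q(0)-q(\lambda),\qquad m_\lambda(z)=\frac{p(\lambda)}z+\frac{q(\lambda)}{z-t_0}+\frac{q(0)}{t_0}.$$
*Suppose that $p(\lambda)>0$ and $m_\lambda(A)\ge1$ on $\Lambda$, and that $m_\lambda(B)\le1/\kappa$ on $\Lambda\cup\{0\}$. Then $K_S\le B/A$.*

*Proof.* The poles of $m_\lambda$ have positive residues, and $m_\lambda(\infty)\le m_0(B)<1$. So the equation $m_\lambda=1$ has one simple root following each pole, and no other roots. At these roots $m_\lambda'<0$, and by the hypotheses they lie in $[A,B)$.

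The partial fraction expansion of
$$G_\lambda(z)=\frac{B}{B-z}\cdot\frac{1-\kappa m_\lambda(z)}{1-m_\lambda(z)}$$
therefore has the form $\int t\,(t-z)^{-1}d\nu_\lambda(t)$, where $\nu_\lambda$ is a positive measure carried by these roots and by $B$. Its mass is $G_\lambda(0)$. This equals $\kappa$ for $\lambda\in\Lambda$, because $m_\lambda$ then has a pole at $0$. It equals $1$ for $\lambda=0$, because $m_0(0)=0$.

In the expansion of $m_\lambda$ at infinity, the coefficient of $z^{-k}$ has degree at most $k$ in $\lambda$, since $p+q$ is affine. This property is preserved by sums, products and reciprocals of series with nonzero constant term. So it holds for $-zG_\lambda(z)=\sum_kz^{-k}\int t^{k+1}d\nu_\lambda$, and $(\nu_\lambda)$ is a scalar filter. ∎

*Proof of the bound $K_S\le\kappa/a$ and of Theorem 5.2(2).* The bound follows from Lemma 5.3 with $q=0$, $b=1$ and $[A,B]=[a,\kappa]$.

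Now let $(\sqrt\alpha,\sqrt\beta)$ be a gap of arcsine length $\gamma>\vartheta_0$, and let $q(\lambda)=(\lambda-\alpha)(\lambda-\beta)$. We apply Lemma 5.3 to $\epsilon q$ and $b=1+\epsilon b_1$, with $t_0\in(a,\kappa)$ and $b_1$ fixed.

For small $\epsilon>0$, the functions $p(\lambda)$, $m_\lambda(a)$ and $m_\lambda(\kappa)$ increase with $\lambda\in[0,1]$. It thus suffices to obtain $m_a(a)>1$ and $m_1(\kappa)<1/\kappa$, since $[a,\kappa]$ can then be shrunk by continuity. These two inequalities read
$$\frac{q(a)t_0}{a(t_0-a)}-q(0)\Big(\frac1a+\frac1{t_0}\Big)<b_1<-\frac{q(1)t_0}{\kappa-t_0}-q(0)\Big(1+\frac\kappa{t_0}\Big).$$
Write $t_0=a+(\kappa-a)y$ with $y\in(0,1)$. A suitable $b_1$ exists if
$$q(a)+a\,q(1)\frac y{1-y}+q(0)\,\Xi<0,\qquad\Xi=\frac{t_0-a}{t_0}\Big(\frac{a(\kappa-1)}{t_0}-(1-a)\Big).\tag{8}$$

Let $\ell=a+(1-a)y$. Using $(\kappa-a)\ell=a(\kappa-1)+(1-a)t_0$ and $(\kappa-1)y\le t_0$, we get
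$$\Xi=\frac y\ell\Big(\frac{a^2(\kappa-1)^2}{t_0^2}-(1-a)^2\Big)\le\frac y\ell\Big(\frac{a^2}{y^2}-(1-a)^2\Big)=a\frac{1-y}y-(1-2a).$$
The infimum over $y$ of the left side of (8) is therefore at most
$$q(a)-(1-2a)q(0)+2a\sqrt{q(0)q(1)}=a\Big[a-\big(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\big)^2\Big].$$
This equals $a(\sin^2\vartheta_0-\sin^2\gamma)$, which is negative. ∎

For the first part of the theorem, let $\lambda(\sigma)=a+(1-a)\sigma$ and $Y=\{\sigma\in[0,1]:\lambda(\sigma)\in\Lambda\}$. A *Bernstein system* on $Y$ is a finite family of polynomials $\eta_\sigma$, indexed by points of $Y$ and nonnegative on $[0,1]$, such that
$$\sum_\sigma\eta_\sigma(y)=1,\qquad\sum_\sigma\sigma\,\eta_\sigma(y)=y,\qquad\deg\sum_\sigma\sigma^k\eta_\sigma\le k\quad\text{for all }k.$$

**Lemma 5.4.** *We have $K_S=\kappa/a$ if some Bernstein system on $Y$ satisfies*
$$V(y):=\sum_\sigma\eta_\sigma(y)\,\big(\lambda(\sigma)-\lambda(y)\big)^2\,\frac{\lambda(y)}{\lambda(\sigma)}\le\theta^2a\,y(1-y)\qquad\text{on }[0,1].\tag{9}$$
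*In particular, $K_S=\kappa/a$ whenever $(1-a)/a\le\theta$.*

*Proof.* Put $t=a+(\kappa-a)y$ and $\ell=\lambda(y)$. Then $t-\ell=(\kappa-1)y$, and $t\le\kappa\ell$ for $y\in[0,1]$. For $\lambda=\lambda(\sigma)$, define
$$\pi_\lambda(t)=\frac{(t-\lambda)^2\,\eta_\sigma(y)}{(\kappa-1)^2\,\lambda\,y},\qquad\pi_0=1-\sum_{\lambda\ne0}\pi_\lambda .$$
These are polynomials, because $\eta_\sigma(0)=0$ for $\sigma>0$ and $y$ divides $t-a$. The sum $\sum_\lambda\lambda^k\pi_\lambda$, including $\lambda=0$, has degree at most $k$ for every $k$. Moreover,
$$\sum_{\lambda\ne0}\pi_\lambda(t)=\frac{t^2\sum_\sigma\eta_\sigma(y)/\lambda(\sigma)-2t+\ell}{(\kappa-1)^2y}.\tag{10}$$

For $y\in[0,1]$ we have $\sum_\sigma\eta_\sigma/\lambda(\sigma)=1/\ell+V/\ell^3$. So (9) and (10) give
$$\pi_0(t)=\frac{a(1-y)}\ell-\frac{t^2V}{(\kappa-1)^2y\,\ell^3}\ge0.$$
Hence all the $\pi_\lambda$ are nonnegative on $[a,\kappa]$. At $t=0$, the right side of (10) equals $-1/(\kappa-1)$. Thus $\pi_0(0)\ne0$ and $\pi_0(0)+\kappa\sum_{\lambda\ne0}\pi_\lambda(0)=0$.

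As in (2), every scalar filter on $[a,\kappa]$ then satisfies $\sum_\lambda\int\pi_\lambda\,d\nu_\lambda=0$. Its measure $\nu_0$ must be carried by the finitely many zeros of $\pi_0$. If $K_S<\kappa/a$, a continuum of dilations of one scalar filter would fit in $[a,\kappa]$, which is impossible.

For the last claim, take $\eta_0=1-y$ and $\eta_1=y$. Then $V=\ell^2(1-a)^2y(1-y)/a$, with $\ell\le1$. ∎

**Lemma 5.5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge1$ be an integer, and let $Y\subseteq[0,1]$ be a closed set containing $0$ and $1$. If $\arcsin\sqrt Y$ has no gap longer than $1/(96n)$, then $Y$ carries a Bernstein system with*
$$\sum_\sigma(\sigma-y)^2\eta_\sigma(y)\le C_0\frac{y(1-y)}{n^2},\qquad\sum_\sigma(\sigma-y)^4\eta_\sigma(y)\le C_0\,y(1-y)\Big(\frac y{n^4}+\frac1{n^6}\Big).$$

This lemma is proved in Appendix A.

*Proof of Theorem 5.2(1).* Let $\Theta=\tan\vartheta_0=\sqrt{a/(1-a)}$. If $\theta\Theta\ge1$, then $(1-a)/a\le\theta$ and Lemma 5.4 applies. Otherwise, put
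$$n=\big\lceil\sqrt{10C_0}/(\theta\Theta)\big\rceil\le2\sqrt{10C_0}/(\theta\Theta).$$

We first check the hypothesis of Lemma 5.5. Let $(\psi_1,\psi_2)$ be a gap of $\arcsin\sqrt Y$, of length $h\le\psi_2$. Let $(\vartheta_1,\vartheta_2)$ be the corresponding gap of $\arcsin S$. Then $\cos\vartheta_j=\cos\vartheta_0\cos\psi_j$ and $\sin\vartheta_2\le\sin\vartheta_0+\psi_2\cos\vartheta_0$. Hence
$$\frac{h\psi_2}\pi\le\cos\psi_1-\cos\psi_2\le\frac{\gamma(S)\sin\vartheta_2}{\cos\vartheta_0}\le\gamma(S)(\Theta+\psi_2).$$
Since $\gamma(S)\le c\theta^2\Theta$, it follows that $h^2\le\pi c\,\theta^2\Theta(h+\Theta)$. When $2\pi c<1$, this forces $h\le\sqrt{2\pi c}\,\theta\Theta$. For a small enough absolute constant $c$, we conclude that $h\le1/(96n)$.

Take the system given by Lemma 5.5, and write $\lambda=\lambda(\sigma)$ and $\ell=\lambda(y)$. Distinguishing the cases $\lambda\ge\ell/2$ and $a\le\lambda<\ell/2$ shows that
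$$\frac\ell\lambda\le2+\frac{4(\lambda-\ell)^2}{a\ell}.$$
Let $\zeta=(1-a)/(an^2)\le\theta^2/(10C_0)$. Using $\ell\ge a$ and $\ell\ge(1-a)y$, we obtain
$$V(y)\le C_0\,a\,y(1-y)\,(2\zeta+4\zeta^2+4\zeta^3)\le\theta^2a\,y(1-y).$$
Lemma 5.4 concludes the proof. ∎

**Remark (Width one).** The rate $\varrho(\kappa/a)$ can be reached with width one. For the filter with $q=0$, the odd coefficients $\delta_k$ vanish. Up to a factor independent of $k$, the coefficient $\delta_{2k}$ is $\rho^{2k}p_k$, where
$$p_k=\frac{T_k(\tau')-(-1)^k}{1+\tau'},\qquad\tau'=\frac{\kappa+a-2s^2}{\kappa-a}.$$
These polynomials satisfy $p_0=0$, $p_1=1$ and $p_{k+1}=2\tau'p_k-p_{k-1}+2(-1)^k$. So $x_{n+2}$ in (6) needs one product with $M^T$, applied to a combination of $Mx_n,u_0,\dots,u_n$. The right side of the first equation of (6) equals $Rx_n-2\sum_{k=1}^n\rho^kh_k(0)u_{n-k}$, which needs only $Mx_n$. Theorem 5.2(1) therefore also gives the exact rate for methods of width one.

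### 5.3 Two singular values

**Theorem 5.6.** *Let $S=\{\mu_M,L_M\}$, $\chi=L_M^2/\mu_M^2$ and $\Gamma=(\kappa-1)(1-1/\chi)$. Then*
$$K_S=\begin{cases}\kappa\chi&\text{if }\chi\le2-1/\kappa,\\[2pt]\big(\sqrt\Gamma+\sqrt{1+\Gamma}\big)^2&\text{if }\chi\ge2-1/\kappa.\end{cases}$$

*Proof.* The first case is contained in Lemma 5.4.

Given a scalar filter on an interval of ratio $K$, let $Z_\lambda$ be a random variable with law proportional to $t\,d\nu_\lambda$. On three points, the moment conditions with $k\ge2$ are vacuous. After a dilation, the remaining conditions are
$$\mathbb EZ_0^{-1}=1/\kappa,\qquad\mathbb EZ_a^{-1}=\mathbb EZ_1^{-1}=1,\qquad\mathbb EZ_a=(1-a)\,\mathbb EZ_0+a\,\mathbb EZ_1 .$$
The inequalities of Jensen and Kantorovich give
$$1+\Gamma=(1-a)\kappa+a\le\mathbb EZ_a\,\mathbb EZ_a^{-1}\le\frac{(K+1)^2}{4K}.$$
Hence $K\ge K_2:=(\sqrt\Gamma+\sqrt{1+\Gamma})^2$.

Conversely, let $B=(K_2+1)/2$. Take $Z_0=\kappa$, $Z_1=1$, and $Z_a$ uniform on $\{B/K_2,B\}$. All the conditions hold. The three variables lie in $[B/K_2,B]$ exactly when $K_2\ge2\kappa-1$, which is equivalent to $\chi\ge2-1/\kappa$. ∎

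As $\chi\uparrow2$, the ratio $\gamma(S)/\vartheta_0$ tends to $1$, while $K_S=\kappa\chi$ for all large $\kappa$. So the threshold $\vartheta_0$ in Theorem 5.2(2) cannot be replaced by any smaller fixed multiple of $\vartheta_0$.

The gain from a gap cannot be read off from the Hessian of $F$. For $\kappa=100$ and $\chi=10$, the possible Hessian eigenvalues fill an interval of ratio $1000$, yet $K_S\approx358.4$.

## 6 Conclusion

We determined the optimal linear rate, counted in passes, for $\min_x f(x)+g(Mx)$ and every compact set of positive singular values. A single convex problem yields both the optimal method and the worst-case instances, which can be taken quadratic. For $\min_x g(Mx)$, spectral gaps start to matter only at an arcsine length of order $\mu_M/L_M$.

Three questions remain open.

- What is the exact rate for methods of width one when $S$ has large gaps?
- What is the exact rate when the gradients of $f$ and $g$ are counted as well?
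- What is the best constant $c$ in Theorem 5.2?

## Appendix A. Proof of Lemma 5.5

Positive polynomial operators of this accuracy are known in approximation theory [17], and so are positive quadrature rules on scattered nodes [18]. We give a direct construction with all the properties needed here.

*Step 1: a local operator.* Let $u$ have density $\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$. For $y,r\in(0,1)$, put
$$\Sigma_{y,r}=y+r-2yr+2u\sqrt{y(1-y)r(1-r)}\in[0,1].$$
For $\alpha,\beta>0$, the generating function of the Chebyshev polynomials of the second kind gives $\mathbb E(\alpha^2+\beta^2\pm2\alpha\beta u)^{-1}=\max(\alpha,\beta)^{-2}$. Hence
$$\mathbb E\frac1{\Sigma_{y,r}}=\frac1{\max\{y(1-r),r(1-y)\}},\qquad\mathbb E\frac1{1-\Sigma_{y,r}}=\frac1{\max\{(1-y)(1-r),ry\}}.$$
Define the positive operator
$$\mathcal J_r\phi(y)=(1-r)y(1-y)\,\mathbb E\frac{\phi(\Sigma_{y,r})}{\Sigma_{y,r}(1-\Sigma_{y,r})}+\Big(1-\frac yr\Big)_+\phi(0)+\Big(1-\frac{1-y}r\Big)_+\phi(1).$$

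The two identities show that $\mathcal J_r$ reproduces $1-\sigma$ and $\sigma$. It maps $\sigma^{k+1}(1-\sigma)$ to $(1-r)y(1-y)\mathbb E\Sigma_{y,r}^k$. This is a polynomial of degree at most $k+2$, because the odd moments of $u$ vanish. So $\mathcal J_r$ does not raise degrees.

The case $k=0$ shows that the second central moment of $\mathcal J_r$ is $ry(1-y)$. The operator only evaluates $\phi$ at points with $|\sigma-y|\le r+2\sqrt{ry}$. Its fourth central moment is thus at most $ry(1-y)(2r^2+8ry)$.

*Step 2: a polynomial kernel.* Let $J$ be the polynomial of degree $6(n-1)$ defined by
$$J(\sin^2\psi)=c_n\Big(\frac{\sin n\psi}{\sin\psi}\Big)^{12},\qquad\int_0^1rJ(r)\,dr=1 .$$
We have $J(r)\le c_n\min(n^{12},r^{-6})$, and $J(r)\ge c_n(2n/\pi)^{12}$ for $r\le n^{-2}$. Hence $\int_0^1r^{k+1}J\,dr=O(n^{-2k})$ for $k\le3$. The operator $\mathcal J=\int_0^1\mathcal J_r\,rJ(r)\,dr$ therefore satisfies the two required moment bounds.

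The density of $\Sigma_{y,r}$ at $\sigma$ is $\sqrt{\Delta_+}/(2\pi y(1-y)r(1-r))$, where
$$\Delta=2(yr+y\sigma+r\sigma)-y^2-r^2-\sigma^2-4yr\sigma$$
is symmetric in $y,r,\sigma$. Exchanging the roles of $r$ and $\sigma$ gives
$$\mathcal J\phi(y)=y(1-y)\int_0^1\mathbb EJ(\Sigma_{y,\sigma})\,\phi(\sigma)\,d\sigma+j(y)\phi(0)+j(1-y)\phi(1),\tag{11}$$
where $j(y)=\int_y^1(r-y)J(r)\,dr$. The function $\mathbb EJ(\Sigma_{y,\sigma})$ is nonnegative on $[0,1]^2$, and it is a polynomial of degree at most $6(n-1)$ in each variable.

*Step 3: discretization.* We claim that Lebesgue measure on $[0,1]$ has a positive quadrature rule of degree $m=12n$ with finitely many nodes in $Y$. By separation and Carathéodory's theorem, it suffices to show that $\int_0^1p\ge0$ for every polynomial $p$ of degree at most $m$ that is nonnegative on $Y$.

Substitute $\sigma=\sin^2(x/2)$ and truncate the Fourier series of $|\sin x|$. This gives $\int_0^1p=\frac1{2\pi}\int_{-\pi}^\pi\Phi$, where
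$$\Phi(x)=p\big(\sin^2(x/2)\big)\Big(1-2\sum_{1\le k\le m/2}\frac{\cos2kx}{4k^2-1}\Big).$$
The second factor is positive. So $\Phi$ is a trigonometric polynomial of degree at most $2m$, and it is nonnegative on a subset of the circle with no gap longer than $1/(4m)$.

On each gap, the negative part $\Phi_-$ is bounded by the integral of $|\Phi'|$ over that gap. Bernstein's inequality in $L^1$, namely $\|\Phi'\|_1\le2m\|\Phi\|_1$, then gives
$$\|\Phi_-\|_1\le\frac{\|\Phi'\|_1}{4m}\le\frac{\|\Phi\|_1}2.$$
Thus $\int\Phi\ge0$, which proves the claim.

Replace the integral in (11) by this quadrature rule. The resulting operator has the form $\sum_\sigma\phi(\sigma)\eta_\sigma(y)$, with nodes in $Y$ and polynomials $\eta_\sigma$ of degree at most $6n$ that are nonnegative on $[0,1]$. It agrees with $\mathcal J$ on all polynomials of degree at most $6n$. It therefore reproduces affine functions, raises no degree, and satisfies both moment bounds. ∎

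## References

1. N. Bousselmi, Z. Deng, J. Lu, F. Glineur, J. M. Hendrickx. On the convex interpolation for linear operators. arXiv:2511.16360 (2025).
2. N. Bousselmi, J. M. Hendrickx, F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM J. Optim.* 34 (2024).
3. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992).
4. T. A. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Rev.* 40 (1998).
5. B. Goujaud, D. Scieur, A. Dieuleveut, A. B. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS* (2022).
6. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. *COLT* (2022).
7. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML* (2017).
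8. A. Salim, L. Condat, D. Kovalev, P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS* (2022).
9. D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601 (2024).
10. Y. Drori, A. B. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68 (2022).
11. A. B. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.* 199 (2023).
12. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929 (2026).
13. A. Zygmund. *Trigonometric Series*, 2nd ed. Cambridge University Press (1959). (Chapter X contains the $L^1$ Bernstein inequality used in Appendix A.)
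14. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26 (2016).
15. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS* (2023).
16. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).
17. I. Gavrea. The approximation of the continuous functions by means of some linear positive operators. *Results Math.* 30 (1996).
18. H. N. Mhaskar, F. J. Narcowich, J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70 (2001).
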